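\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Miss}{\operatorname{Miss}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Matchability thresholds for arbitrarily heterogeneous network pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
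\maketitle

\begin{abstract}
Two edge-independent random graphs have unknown edge probability matrices $Q_1$ and $Q_2$, and corresponding edges have correlation at least $\varrho$. We determine when their latent alignment can be recovered if no structure is assumed of $Q_1$ and $Q_2$. Exact recovery is possible if and only if $\varrho>\sqrt2-1$, and the classical uncentered matching objective then achieves it at logarithmic degrees. Partial recovery is possible if and only if $\varrho>1/3$, and the best guaranteed fraction of correct matches has order $\sqrt{\varrho-1/3}$. In the core-junk model we find the length of the shortest candidate lists that contain the true match of almost every core vertex. Away from its breakpoints this length is given exactly by an explicit staircase in $\varrho$, which equals one above $1/\sqrt2$ and diverges at $1/3$. A general criterion answers the same question for any finite alphabet of edge weights.
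\end{abstract}

\section{Introduction and Background}

Given adjacency matrices $A$ and $B$ of two graphs on $n$ vertices, the \emph{graph matching problem} (GMP) asks for a permutation matrix $P$ minimizing $\|A-PBP^T\|_F$. When the graphs describe the same individuals, one hopes that the minimizer identifies them correctly. The study of \emph{matchability} asks when this procedure, or any other, recovers the latent alignment.

For correlated Erd\H os--R\'enyi graphs the question goes back to \cite{PG}, and sharp thresholds are known \cite{CK1,CK2,WXY}. Heterogeneous pairs with a common edge probability matrix are treated in \cite{relax}, and pairs subsampled from a common inhomogeneous parent in \cite{RS,AH2,Vas}. Ding, Fei and Wang \cite{DFW} allow the common matrix to be arbitrary and unknown, and match efficiently at correlation $1-O(\log^{-2}n)$. Erd\H os--R\'enyi pairs in which only a core of vertices corresponds across graphs are studied in \cite{KYG,HSY,AH1}.

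Lyzinski and Sussman \cite{LS} drew attention to a different obstacle. Two networks on the same individuals may have different edge probability matrices $Q_1\neq Q_2$, and the GMP can then prefer a wrong alignment even for dense graphs with constant correlation. Their remedy is to estimate and subtract $Q_1$ and $Q_2$. It recovers all but a vanishing fraction of the vertices, provided that the $Q_i$ are approximately of low rank and the degrees are $\omega(\sqrt{n\log n})$. They obtain a similar result for a core that outnumbers the junk, and they leave the information limits of the model open. An unstructured $Q_i$ cannot be estimated from one graph, so centering does not tell us how much heterogeneity an alignment can survive.

We answer this question in terms of the smallest edge correlation $\varrho$, with no structural assumption on $Q_1$ and $Q_2$.
\begin{itemize}
\item For $\varrho>\sqrt2-1$ no centering is needed: the GMP recovers every vertex once the degrees exceed a constant times $\log n$. For $\varrho\le\sqrt2-1$ no procedure can guarantee more than half of the vertices (Theorem \ref{thm:exact}).
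\item A positive fraction of the vertices can be recovered exactly when $\varrho>1/3$. For $\varrho\le1/3$ no procedure can guarantee to beat a random guess (Theorem \ref{thm:partial}).
\item With arbitrary junk, lists of $k$ candidates per vertex suffice if $\varrho>\varrho_{k+1}$ and do not suffice if $\varrho<\varrho_{k+1}$, for an explicit sequence $1/\sqrt2=\varrho_2>\varrho_3>\cdots\to1/3$ (Theorem \ref{thm:core}). Theorem \ref{thm:general} gives the optimal length for weighted networks.
\end{itemize}
To our knowledge these are the first sharp thresholds for pairs with unknown, unequal and unstructured marginals. Producing candidate lists is the task of vertex nomination, where no rule is universally consistent \cite{LLP}. Our results show exactly how much edge correlation restores consistency over the whole edge-independent model.

The lower bounds come from mixtures of models under which several alignments explain the data equally well. The upper bounds test each alignment against all tuples of rival alignments, and estimate nothing about $Q_1$ or $Q_2$. This pairing is borrowed from the theory of arbitrarily varying channels. There, symmetrizability decides whether decoding is possible \cite{Eri,CN}, and its higher orders determine the smallest list size \cite{BNP,Hug}. In that setting one is free to design a codebook. Here the rivals are relabelings of a single random graph, and each may agree with the truth on any subset of the vertices.

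\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The letter $e$ denotes an unordered pair of vertices, and $A_e$ is the corresponding entry of $A$. An injection $\tau$ acts on pairs by $\tau\{u,v\}=\{\tau(u),\tau(v)\}$. For a tuple $b$, the tuple $b_{-i}$ omits the $i$th entry. For a binary tuple, $|b|$ is the number of ones. The convex hull of $\cK$ is $\conv\cK$. Logarithms are natural. The parameter $\varrho\in(0,1)$ is fixed as $n\to\infty$, and constants may depend on it and on the list length.

\subsection{Correlated heterogeneous Erd\H os--R\'enyi graphs}

We use the model of \cite{LS}.

\begin{definition}
We write $(A,B)\sim\mathrm{CorrER}(Q_1,Q_2,R)$ if the vectors $(A_e,B_e)$ are independent over $e$, have Bernoulli marginals with means $Q_1(e)$ and $Q_2(e)$, and have covariance
\[
\cov(e)=R(e)\sqrt{\operatorname{Var}(A_e)\operatorname{Var}(B_e)}.
\]
\end{definition}

\begin{definition}
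The class $\cF_n(\varrho,d)$ consists of the models with $0<Q_1(e),Q_2(e)<1$ and $R(e)\ge\varrho$ for every $e$, and with $\sum_{e\ni u}\cov(e)\ge d$ for every vertex $u$. Their core is $\cC=[n]$.

The core-junk class $\cG_n(\varrho,\epsilon)$ consists of the models with a core $\cC\subset[n]$ such that $R(e)\ge\varrho$ and $\cov(e)\ge\epsilon>0$ for $e\subset\cC$, while $R(e)=0$ for all other pairs.
\end{definition}

Both $d$ and $\epsilon$ may depend on $n$. If all edge probabilities are at most $1/2$, then $\cov(e)$ is within a constant factor of $Q_1(e)$ on core pairs. In that case $d$ plays the role of the minimum expected degree.

\section{Graph matchability}

We observe $A$ and a relabeled copy $B'$ of $B$, defined by $B'_{\phi e}=B_e$ for an unknown permutation $\phi$. A procedure may be randomized and may know the parameters of the class. It does not know $Q_1,Q_2,R$ or $\cC$.

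\begin{definition}
A \emph{rule of length $k$} maps $(A,B')$ to lists $\Gamma(u)\subset[n]$ with $|\Gamma(u)|\le k$. For a class $\mathcal M$ of models, put
\begin{align*}
\Miss_k(\mathcal M)&=\inf_{\Gamma}\ \sup\ \tfrac1n\,\e\,|\{u\in\cC:\phi(u)\notin\Gamma(u)\}|,\\
\Acc(\mathcal M)&=\sup_{\hat\phi}\ \inf\ \tfrac1n\,\e\,|\{u\in\cC:\hat\phi(u)=\phi(u)\}|.
\end{align*}
Here $\Gamma$ ranges over rules of length $k$ and $\hat\phi$ over permutation-valued estimators. The inner extrema are over models in $\mathcal M$ and alignments $\phi$.
\end{definition}

The next example shows that heterogeneity can hide a substantial correlation completely.

\begin{example}\label{ex:third}
Let $t=(1-\varrho)/\varrho$. Let $\mu^+$ be the law on $\{0,1\}^2$ with masses proportional to $1,1,t$ on $(0,0),(1,1),(1,0)$. Let $\mu^-$ be the same law with $(0,1)$ in place of $(1,0)$. Both have correlation $\varrho$ and covariance $(t+2)^{-2}$, and their marginal means are $1/(1+\varrho)$ and $\varrho/(1+\varrho)$.

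Take $\varrho=1/3$, and assign $\mu^+$ or $\mu^-$ to each pair by a fair coin. Every outcome of the coins is a model in $\cF_n(1/3,(n-1)/16)$ with edge probabilities $1/4$ and $3/4$. However, $(\mu^++\mu^-)/2$ is uniform on $\{0,1\}^2$. To an observer who has not seen the coins, $A$ and $B$ are independent uniformly random graphs.
\end{example}

\subsection{Exact matching without centering}

\begin{theorem}\label{thm:exact}
\begin{itemize}
\item[i.] Let $\varrho>\sqrt2-1$, let $\delta>0$ be fixed, and suppose that
\[
d\ge\frac{(4+\delta)\log n}{(1+\sqrt2-1/\varrho)^2}.
\]
Uniformly over $\cF_n(\varrho,d)$, the identity is the unique minimizer of $\|A-PBP^T\|_F$ with probability $1-O(n^{-\delta/2})$.
\item[ii.] Let $\varrho\le\sqrt2-1$ and $d\le(n-1)/16$. Every estimator has $\p(\hat\phi=\phi)\le1/2$ for some model in $\cF_n(\varrho,d)$ and some $\phi$. Moreover $\Acc(\cF_n(\varrho,d))\le1/2+1/n$.
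\end{itemize}
\end{theorem}

The proof is in Appendix \ref{ap:exact}. The order $\log n$ is necessary already for homogeneous graphs \cite{CK1}. With suitable parameters, the two-block example of \cite{LS} shows that the GMP fails below $\sqrt2-1$, but in that example centering repairs it. Part ii shows that no repair works in general. The threshold of the uncentered GMP is therefore the threshold for all procedures.

\subsection{Partial matching}

Below $\sqrt2-1$ the answer involves two staircases.

\begin{definition}\label{def:stairs}
For $m\ge2$ let $\vartheta_m$ be the unique solution in $(0,\pi/\max(m,4))$ of
\begin{equation}\label{eq:theta}
\sqrt{2\cos2\vartheta}\,\sin(m\vartheta)=\sin((m-1)\vartheta).
\end{equation}
Put $\varrho_m=1/(1+2\cos2\vartheta_m)$ and $\varrho_1=1$. For $1/3<\varrho<1$ define
\[
L(\varrho)=\max\{m:\varrho_m\ge\varrho\},\qquad
\ell(\varrho)=\left\lfloor\frac{\pi}{2\arccos\frac{1-\varrho}{2\varrho}}\right\rfloor .
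\]
\end{definition}

Appendix \ref{ap:stairs} shows that the $\varrho_m$ are well defined and decrease to $1/3$. The first values are
\[
\varrho_2=1/\sqrt2,\qquad\varrho_3\approx0.544,\qquad\varrho_4\approx0.469,\qquad\varrho_5\approx0.429 .
\]
As $\varrho\downarrow1/3$,
\begin{equation}\label{eq:asymp}
L(\varrho)\sim\frac{2\pi}{3\sqrt{\varrho-1/3}},\qquad \ell(\varrho)\sim\frac{\pi}{6\sqrt{\varrho-1/3}}.
\end{equation}

\begin{theorem}\label{thm:partial}
Let $d=\omega(\log n)$ and $d\le(n-1)/16$, and write $\cF=\cF_n(\varrho,d)$.
\begin{itemize}
\item[i.] If $\varrho>1/3$, then
\[
\frac1{L(\varrho)}-o(1)\le\Acc(\cF)\le\frac1{\ell(\varrho)}+o(1).
\]
Also $\Miss_{L(\varrho)}(\cF)\to0$, while $\Miss_k(\cF)\ge1-k/\ell(\varrho)-o(1)$ for $k<\ell(\varrho)$.
\item[ii.] If $\varrho\le1/3$, then $\Acc(\cF)=1/n$ and $\Miss_k(\cF)=1-k/n$ for every $k\le n$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{ap:partial}. By \eqref{eq:asymp}, the optimal accuracy vanishes like $\sqrt{\varrho-1/3}$ at the threshold, and the optimal list length diverges like its reciprocal.

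\subsection{Core matchability}

When junk is allowed, the list length can be determined exactly.

\begin{theorem}\label{thm:core}
Fix $k\ge1$.
\begin{itemize}
\item[i.] If $\varrho>\varrho_{k+1}$, there is a constant $C$ such that for all $\epsilon\in(0,1/4]$,
\[
\Miss_k(\cG_n(\varrho,\epsilon))\le C\left(\frac{\log n}{\epsilon n}\right)^{1/(k+1)}.
\]
Suppose in addition that $\phi$ is revealed on a nonrandom set $W\subset\cC$ of at least $C\epsilon^{-1}\log n$ seeds. Then a rule of length $k$, computable in $O(n^{k+2}|W|)$ operations, misses no core vertex with probability at least $1-1/n$.
\item[ii.] If $\varrho<\varrho_{k+1}$, there is a constant $\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$,
\[
\Miss_k(\cG_n(\varrho,\epsilon))\ge(k+1)^{-2}-o(1).
\]
Half of this lower bound holds even for rules that are given $\lfloor n/2\rfloor$ seeds.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{ap:core}. For $\varrho>1/3$ other than a breakpoint, and $\epsilon\le\epsilon_0$ with $\epsilon n=\omega(\log n)$, the shortest consistent lists thus have length exactly $L(\varrho)$. In particular, junk raises the threshold for naming a single match from $\sqrt2-1$ to $1/\sqrt2$. Part i places no limit on the amount of junk. For constant $\epsilon$ it finds almost all of any core of size $\omega\big(n^{k/(k+1)}(\log n)^{1/(k+1)}\big)$.

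\subsection{Weighted networks}

Let the edge weights of the two graphs take values in finite sets $\mathcal A$ and $\mathcal B$. Let $\cK$ be a fixed nonempty compact set of laws on $\mathcal A\times\mathcal B$. The class $\cG_n(\cK)$ consists of the models with independent $(A_e,B_e)$ whose law lies in $\cK$ for $e\subset\cC$ and is an arbitrary product law otherwise. For fixed $\epsilon$, the class $\cG_n(\varrho,\epsilon)$ is a special case.

\begin{definition}
The family $\cK$ is \emph{$m$-ambiguous} if there is a random vector $(a,b_1,\dots,b_m)$ in $\mathcal A\times\mathcal B^m$ with two properties. Its law is invariant under permutations of the $b_i$, and the conditional law of $(a,b_1)$ given $b_{-1}$ lies in $\conv\cK$ almost surely.
\end{definition}

\begin{theorem}\label{thm:general}
For every fixed $k\ge1$, we have $\Miss_k(\cG_n(\cK))\to0$ if and only if $\cK$ is not $(k+1)$-ambiguous. This holds for some finite $k$ if and only if $\conv\cK$ contains no product law.
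\end{theorem}

The proof is in Appendix \ref{ap:general}.

\begin{remark}\label{rem:small}
The criterion turns side information into guarantees. Suppose that the core edges are binary, with correlation at least $\varrho$, covariance at least a fixed $\epsilon$, and $Q_1(e)\le\bar p<\varrho^2$. Lemma \ref{lem:bern} below gives $\p(a=1\mid b_1=1)\ge\varrho^2$ for any vector as in the definition, whereas $\p(a=1\mid b_2=1)\le\bar p$. So this family is not $2$-ambiguous, and lists of length one suffice at every correlation, whatever the junk.
\end{remark}

\section{Discussion}

These results show when a structural hypothesis, such as the low rank assumed in \cite{LS}, is needed. Above $\sqrt2-1$ exact matching needs none. Between $1/3$ and $\sqrt2-1$ one is needed for exact matching, but bounded lists can be found without it. At or below $1/3$ nothing can be guaranteed without one. The hard instances have unstructured edge probabilities of constant order, and Remark \ref{rem:small} shows that uniformly small probabilities are much easier.

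Several questions remain open. Without junk, our bounds on the accuracy for $1/3<\varrho\le\sqrt2-1$ differ by a bounded factor, which tends to $4$ as $\varrho\downarrow1/3$. We do not know whether $1/\ell(\varrho)$ is the exact value. Theorem \ref{thm:core} does not decide between the two adjacent list lengths at a breakpoint. Finally, our seedless procedures are not efficient, and we have not determined whether the same thresholds can be reached in polynomial time without seeds.

\appendix
\section{Proofs}

We begin with the bivariate Bernoulli distribution. For a law $\mu=(\mu_{ab})$ on $\{0,1\}^2$ write
\[
y=\mu_{00},\quad z=\mu_{11},\quad x=\mu_{01}+\mu_{10},\quad
\Phi(\mu)=\Big(1+\frac xy\Big)\Big(1+\frac xz\Big).
\]
Its covariance is $yz-\mu_{01}\mu_{10}\le yz$. For $\alpha,\beta\ge0$ put $F(\alpha,\beta)=\sqrt{(1+\alpha)(1+\beta)}+\sqrt{\alpha\beta}$. Expanding the product and minimizing over $\omega$ gives
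\begin{equation}\label{eq:F}
\inf_{\omega>0}\,(1+\alpha+\beta\omega)(1+\beta+\alpha/\omega)=F(\alpha,\beta)^2 .
\end{equation}

\begin{lemma}\label{lem:bern}
\begin{itemize}
\item[a.] If $\mu$ has correlation at least $\varrho$, then $y,z>0$ and $\Phi(\mu)\le\varrho^{-2}$. Consequently $x\le(1/\varrho-1)\sqrt{yz}$, and $x\le\alpha y+\beta z$ whenever $F(\alpha,\beta)\ge1/\varrho$.
\item[b.] If $x,y,z>0$ and $\Phi(\mu)\le\varrho^{-2}$, then $\mu$ is a mixture of at most four laws with correlation exactly $\varrho$.
\end{itemize}
\end{lemma}

\begin{proof}
a. A positive covariance forces $yz>0$. The product of the two variances is
\[
(y+\mu_{01})(y+\mu_{10})(z+\mu_{01})(z+\mu_{10})\ge y(y+x)z(z+x).
\]
So the correlation is at most $\Phi(\mu)^{-1/2}$, with equality if $\mu_{01}\mu_{10}=0$. The first consequence follows from $\Phi(\mu)\ge(1+x/\sqrt{yz})^2$. If $x>\alpha y+\beta z$, then \eqref{eq:F} with $\omega=z/y$ gives $\Phi(\mu)>F(\alpha,\beta)^2$, which proves the second.

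b. Keep $x$ fixed and let $y$ vary in $(0,1-x)$, with $z=1-x-y$. Then $\Phi$ is continuous and tends to infinity at both ends. Hence the given $y$ lies between two values at which $\Phi=\varrho^{-2}$. For each of these, place the whole mass $x$ on $(1,0)$ or on $(0,1)$. The four resulting laws have correlation $\varrho$, and $\mu$ is in their convex hull.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{ap:exact}

Throughout this subsection $t=1/\varrho-1$.

\medskip\noindent\emph{Part i.} Here $0<t<\sqrt2$. Put $c=(\sqrt2-t)^2$ and $\zeta=\sqrt2/t>1$. A permutation $\tau$ does at least as well as the identity in the GMP exactly when
\[
X_\tau=\sum_eA_e(B_e-B_{\tau e})\le0 .
\]
This has probability at most $\e\,\zeta^{-X_\tau}$, which factors over the cycles of $\tau$ acting on pairs. As in \cite{CK1,CK2}, we compare every nontrivial cycle with cycles of length two.

Let $\mu^e$ be the law of $(A_e,B_e)$. Define $2\times2$ matrices by $H(a,b)=\zeta^{ab}$ and $M_e(b,a)=\mu^e_{ab}\,\zeta^{-ab}$. The matrix $H$ is positive definite, so we may set $G_e=H^{1/2}M_eH^{1/2}$. A cycle $e_1,\dots,e_j$ with $j\ge2$ contributes the factor
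\[
\tr(M_{e_1}H\cdots M_{e_j}H)=\tr(G_{e_1}\cdots G_{e_j})\le\prod_{i=1}^j\|G_{e_i}\|_F .
\]
If $(a,b)$ and $(a',b')$ are independent with law $\mu^e$, then
\[
\|G_e\|_F^2=\tr(M_eHM_e^TH)=\e\,\zeta^{(a-b')(a'-b)}.
\]
The exponent equals $-1$ with probability $2yz$. It equals $1$ with probability $(\mu^e_{10})^2+(\mu^e_{01})^2\le x^2\le t^2yz$, by Lemma \ref{lem:bern}. Therefore
\[
\|G_e\|_F^2\le1+yz\big[(\zeta-1)t^2-2(1-1/\zeta)\big]=1-c\,yz\le\exp(-c\cov(e)).
\]

Suppose that $\tau$ moves $j$ vertices. Each of them lies in at most one pair fixed by $\tau$, and every covariance is at most $1/4$. So the pairs moved by $\tau$ have total covariance at least $j(d-1/4)/2$, and
\[
\p(X_\tau\le0)\le\exp\big(-cj(d-1/4)/4\big).
\]
At most $n^j$ permutations move $j$ vertices, and $c\le2$. The failure probability is thus at most $\sum_{j\ge2}\big(\exp(1/8)\,n^{-\delta/4}\big)^j=O(n^{-\delta/2})$.

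\medskip\noindent\emph{Part ii.} This rests on the following lemma, which we use again later.

\begin{lemma}\label{lem:cos}
Let $1/3<\varrho<1$, let $\ell=\ell(\varrho)$, and let $\sigma$ be a permutation of $[n]$ with $\sigma^\ell=\mathrm{id}$. There is a mixture of models in $\cF_n(\varrho,(n-1)/16)$ under which $(A,B')$ has the same law for all alignments $\phi\in\{\sigma^0,\dots,\sigma^{\ell-1}\}$.
\end{lemma}

\begin{proof}
Write $t=2\cos\theta$ with $0<\theta<\pi/2$, so that $\ell\theta\le\pi/2$. The laws $\mu^\pm$ of Example \ref{ex:third} have correlation $\varrho$ and covariance at least $1/16$. Checking the four values of $(a,b)$ gives
\[
\frac{\exp(\mathrm i\theta)}{t}\,\mu^+_{ab}+\frac{\exp(-\mathrm i\theta)}{t}\,\mu^-_{ab}=\frac{\exp(\mathrm i\theta(a-b))}{t+2}.
\]
Let $O$ be an orbit of $\sigma$ on pairs, so that $|O|\le\ell$. Multiply this identity over $e\in O$ and take real parts:
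\[
\sum_{\xi\in\{\pm1\}^O}\frac{\cos\big(\theta\sum_e\xi_e\big)}{t^{|O|}}\prod_{e\in O}\mu^{\xi_e}_{a_eb_e}
=\frac{\cos\big(\theta(|a|-|b|)\big)}{(t+2)^{|O|}},\qquad a,b\in\{0,1\}^O .
\]
The weights on the left are nonnegative because $\theta|O|\le\pi/2$. They sum to $(2\cos\theta/t)^{|O|}=1$. Draw $\xi$ with these weights, independently on each orbit, and give the pair $e$ the law $\mu^{\xi_e}$. The right side shows that the law of $(A,B)$ does not change when the entries of $B$ alone are permuted within orbits. Every power of $\sigma$ acts in this way.
\end{proof}

Take $\sigma$ to be a product of $\lfloor n/\ell\rfloor$ disjoint $\ell$-cycles, and take $\phi$ uniform on its $\ell$ powers. The data are independent of $\phi$. For all but at most $\ell-1$ vertices $u$, the image $\phi(u)$ is uniform on $\ell$ values. An average risk is at most the worst-case risk. Hence for $d\le(n-1)/16$, $n\ge\ell$ and $k<\ell$,
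\begin{equation}\label{eq:lower}
\Acc(\cF_n(\varrho,d))\le\frac1\ell+\frac{\ell-1}n,\qquad
\Miss_k(\cF_n(\varrho,d))\ge\Big(1-\frac k\ell\Big)\Big(1-\frac{\ell-1}n\Big),
\end{equation}
and no estimator finds $\phi$ with worst-case probability above $1/\ell$. Since $\ell(\sqrt2-1)=2$ and the classes grow as $\varrho$ decreases, part ii follows. \qed

\subsection{The thresholds $\varrho_m$}\label{ap:stairs}

For $0<\vartheta<\pi/j$ put
\[
\chi_j(\vartheta)=\frac{\sin((j-1)\vartheta)}{\sin(j\vartheta)}=\cos\vartheta-\sin\vartheta\cot(j\vartheta).
\]
This is strictly increasing in $j$. It is nondecreasing in $\vartheta$, by induction from $\chi_1=0$ and $1/\chi_{j+1}=2\cos\vartheta-\chi_j$. For $m\ge2$, the function $\sqrt{2\cos2\vartheta}-\chi_m(\vartheta)$ is therefore strictly decreasing on $(0,\pi/\max(m,4))$. It is positive near the left end and negative near the right end. So \eqref{eq:theta} has a unique solution there, and $\vartheta_m$ decreases strictly to zero.

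At the solution, $\sin\vartheta_m\cot(m\vartheta_m)\to1-\sqrt2<0$, which forces $m\vartheta_m\to\pi$. Thus $\varrho_m-1/3\sim4\pi^2/(9m^2)$, giving the first half of \eqref{eq:asymp}. The second half follows from $\arccos\frac{1-\varrho}{2\varrho}\sim3\sqrt{\varrho-1/3}$.

The next lemma supplies the sequence from which both halves of Theorem \ref{thm:core} are built.

\begin{lemma}\label{lem:chain}
For $m\ge2$ there are $s_1,\dots,s_{m-1}\in(0,\infty)$ such that, with $s_0=0$ and $1/s_m=0$,
\[
F(s_j,1/s_{j+1})=1/\varrho_m\qquad(0\le j\le m-1).
\]
\end{lemma}

\begin{proof}
Write $\vartheta=\vartheta_m$ and $r=1/\varrho_m$. Choose $\lambda\in(0,1)$ with $(\lambda+1/\lambda)/2=r$. The matrix
\[
T=\frac1{\sqrt{2\lambda}}\begin{pmatrix}1&-\lambda\\1&\lambda\end{pmatrix}
\]
has determinant $1$ and trace $\sqrt{r+1}=2\cos\vartheta$. Let $(N_j,D_j)^T=T^j(1,1)^T$. Then $N_0=1$ and $N_1=\sqrt{r-1}=\sqrt{2\cos2\vartheta}$. The Cayley--Hamilton recursion gives
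\[
N_j=\frac{\sin(j\vartheta)}{\sin\vartheta}\Big(\sqrt{2\cos2\vartheta}-\chi_j(\vartheta)\Big)\qquad(1\le j\le m).
\]
So $N_j>0$ for $j<m$ and $N_m=0$, and by induction $D_j>0$ for $j\le m$. The ratios $X_j=N_j/D_j$ satisfy $X_{j+1}=(X_j-\lambda)/(X_j+\lambda)$. In particular $X_0=1$, $X_m=0$, and $0<X_j<1$ in between.

Put $Y_j=(1-X_j)/(1+X_j)$, so that the recursion reads $X_jY_{j+1}=\lambda$. For $j<m$ set $s_j=\sinh^2(\log X_j)$. A direct computation gives $1/s_j=\sinh^2(\log Y_j)$ for $1\le j\le m$. By the addition formula for $\cosh$,
\[
F(s_j,1/s_{j+1})=\cosh(\log X_j+\log Y_{j+1})=\cosh(\log\lambda)=r.\qedhere
\]
\end{proof}

\subsection{Certificates and ambiguity}\label{ap:cert}

In this subsection the alphabets are arbitrary finite sets, $m\ge2$, and $n\ge3$. A \emph{certificate of order $m$ with margins $\kappa_e\ge0$} is a function $g(a,b;w)$ on $\mathcal A\times\mathcal B\times\mathcal B^{m-1}$, symmetric in the entries of $w$, such that
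\begin{align}
\sum_{i=1}^mg(a,b_i;b_{-i})&\le0&&\text{for all }a\in\mathcal A,\ b\in\mathcal B^m,\label{eq:c1}\\
\e\exp\big(-g(A_e,B_e;w)\big)&\le\exp(-\kappa_e)&&\text{for all }e\subset\cC,\ w\in\mathcal B^{m-1}.\label{eq:c2}
\end{align}
The second condition lets the truth beat any $m-1$ rivals. The first prevents $m$ alignments from all beating one another.

\begin{lemma}\label{lem:tail}
Let $E$ be a set of core pairs. Let $\psi_2,\dots,\psi_m$ map $E$ to pairs of vertices, with $\psi_i(e)\ne e$ for all $i$ and $e$. Then
\[
\p\Big(\sum_{e\in E}g\big(A_e,B_e;B_{\psi_2(e)},\dots,B_{\psi_m(e)}\big)\le0\Big)\le\exp\Big(-\frac1{2m}\sum_{e\in E}\kappa_e\Big).
\]
\end{lemma}

\begin{proof}
We use a coloring and H\"older's inequality, as in \cite{Jan}. Form a graph on $E$ by joining $e$ to each $\psi_i(e)$ that lies in $E$. Every subgraph has average degree at most $2m-2$, so there is a proper coloring with $2m$ colors.

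Let $Z_j$ be the part of the sum over the color class $E_j$. No $\psi_i(e)$ with $e\in E_j$ lies in $E_j$. Given the entries of $A$ and $B$ outside $E_j$, the terms of $Z_j$ are therefore independent and their last arguments are fixed. By \eqref{eq:c2}, $\e\exp(-Z_j)\le\exp(-\sum_{e\in E_j}\kappa_e)$. The probability in question is at most
\[
\e\exp\Big(-\frac1{2m}\sum_jZ_j\Big)\le\prod_j\big(\e\exp(-Z_j)\big)^{1/(2m)}.\qedhere
\]
\end{proof}

For partial injections $\tau_1,\dots,\tau_m$ from $[n]$ to $[n]$, call a vertex \emph{split} if all the $\tau_i$ are defined there and take distinct values.

\begin{lemma}\label{lem:cover}
Let $\mathcal P$ be a nonempty family of partial injections, any $m$ of which split at most $h$ vertices.
\begin{itemize}
\item[a.] There are random lists of length $m-1$ such that, for every $\tau\in\mathcal P$, the expected number of $u$ in the domain of $\tau$ with $\tau(u)\notin\Gamma(u)$ is at most $n(h/n)^{1/m}$.
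\item[b.] If $\mathcal P$ consists of permutations, there is a random permutation that agrees with every $\tau\in\mathcal P$ on at least $n\big(1-2(h/n)^{1/m}\big)/(m-1)$ vertices in expectation.
\end{itemize}
\end{lemma}

\begin{proof}
By the minimax theorem for finite games, we may assume that $\tau$ is drawn from a known distribution $\nu$ on $\mathcal P$. Let $\Gamma(u)$ consist of the $m-1$ most likely values of $\tau(u)$. Let $q_u$ be the probability that $\tau(u)$ is defined and lies outside $\Gamma(u)$.

Make $m$ independent draws from $\nu$. Given the earlier draws, each is defined at $u$ and takes a new value there with probability at least $q_u$. Hence $\sum_uq_u^m\le h$, and Jensen's inequality gives $\sum_uq_u\le n(h/n)^{1/m}$. This proves a.

For b, output an independent draw from $\nu$. By the Cauchy--Schwarz inequality it agrees with $\tau$ at $u$ with probability at least $(1-q_u)^2/(m-1)\ge(1-2q_u)/(m-1)$.
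\end{proof}

Now let $\tau=(\tau_1,\dots,\tau_m)$ be injections with a common domain $D$. Let $E(\tau)$ be the set of pairs in $D$ whose $m$ images are distinct. Define the observable score
\[
Z(\tau_1;\tau_{-1})=\sum_{e\in E(\tau)}g\big(A_e,B'_{\tau_1e};B'_{\tau_2e},\dots,B'_{\tau_me}\big).
\]
We need three facts about it.
\begin{itemize}
\item[(F1)] The $m$ scores $Z(\tau_i;\tau_{-i})$ are never all positive. This follows by summing \eqref{eq:c1} over $E(\tau)$.
\item[(F2)] If $D\subset\cC$ and $\tau_1=\phi|_D$, then $\p(Z(\tau_1;\tau_{-1})\le0)\le\exp\big(-\frac1{2m}\sum_{e\in E(\tau)}\kappa_e\big)$. This is Lemma \ref{lem:tail} with $\psi_i=\phi^{-1}\tau_i$.
\item[(F3)] A split vertex $u$ lies in at most $\binom m2$ pairs of $D$ outside $E(\tau)$. Indeed, $\tau_i\{u,v\}=\tau_j\{u,v\}$ with $i<j$ forces $\tau_j(v)=\tau_i(u)$, which determines $v$.
\end{itemize}

\begin{proposition}\label{prop:upper}
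Suppose that one function $g$ is a certificate of order $m$ for every model in a class $\mathcal M$, with all margins at least $\kappa\in(0,1]$. Put $h=\lceil12m^2\kappa^{-1}\log n\rceil$. Then
\[
\Miss_{m-1}(\mathcal M)\le(h/n)^{1/m}+1/n .
\]
Given a nonrandom set $W\subset\cC$ of at least $h$ seeds, a rule of length $m-1$ using $O(n^{m+1}|W|)$ operations misses no core vertex with probability at least $1-1/n$.
\end{proposition}

\begin{proof}
Call a partial injection $\sigma$ \emph{plausible} if it passes the following tests. For every $h$-element subset $D$ of its domain, and all injections $\tau_2,\dots,\tau_m$ on $D$ that together with $\sigma$ split every vertex of $D$, we require $Z(\sigma|_D;\tau_2,\dots,\tau_m)>0$. The empty map is plausible. By (F1), any $m$ plausible maps split fewer than $h$ vertices. Our rule outputs the lists that Lemma \ref{lem:cover}a provides for the family of plausible maps.

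It suffices to show that $\phi|_\cC$ is plausible with probability at least $1-1/n$. It faces at most $n^{mh}$ tests. In each of them (F3) gives
\[
|E(\tau)|\ge\frac h2\Big(h-1-\binom m2\Big)\ge\frac{h^2}4 .
\]
By (F2), the probability that some test fails is at most $n^{mh}\exp(-\kappa h^2/(8m))\le n^{-mh/2}\le1/n$.

With seeds, put $\Gamma(u)=\{\phi(u)\}$ for $u\in W$. For $u\notin W$, accept $v_1\notin\phi(W)$ into $\Gamma(u)$ if
\[
\sum_{w\in W}g\big(A_{\{u,w\}},B'_{\{v_1,\phi(w)\}};B'_{\{v_2,\phi(w)\}},\dots,B'_{\{v_m,\phi(w)\}}\big)>0
\]
for all distinct $v_2,\dots,v_m\notin\phi(W)\cup\{v_1\}$. By \eqref{eq:c1}, at most $m-1$ vertices are accepted. By Lemma \ref{lem:tail}, the true match of some core vertex is rejected with probability at most $n^m\exp(-\kappa h/(2m))\le1/n$.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $\cK$ is $m$-ambiguous and that $n_0+mN\le n$. Then every rule of length $m-1$, even if it is given $n_0$ seeds, misses at least $N/m$ core vertices in expectation for some model in $\cG_n(\cK)$ and some alignment.
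\end{proposition}

\begin{proof}
Choose disjoint sets $W,V_1,\dots,V_m\subset[n]$ with $|W|=n_0$ and $|V_i|=N$. Put $\cC=W\cup V_1$. Let $\phi_i$ be a permutation that fixes $W$ pointwise and maps $V_1$ onto $V_i$.

Generate $(A,B')$ by the following independent draws. For each core pair $e$ that meets $V_1$, draw $(A_e,B'_{\phi_1e},\dots,B'_{\phi_me})$ from the law witnessing ambiguity. The pairs $\phi_ie$ that occur here are all distinct. For $e\subset W$, draw $(A_e,B'_e)$ from a fixed member of $\cK$. Draw all remaining entries uniformly.

Fix $i$, and condition on the entries $B'_{\phi_je}$ with $j\ne i$ from the first step. The vectors $(A_e,B'_{\phi_ie})$ are now independent over $e$. Their laws lie in $\conv\cK$ on core pairs and are product laws elsewhere. So, for every $i$, the same law of $(A,B')$ is a mixture of models in $\cG_n(\cK)$ observed under the alignment $\phi_i$. The seeds $W$ look the same for every $i$. For each $u\in V_1$, a list of length $m-1$ omits one of $\phi_1(u),\dots,\phi_m(u)$. Averaging over $i$ proves the claim.
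\end{proof}

\subsection{Proof of Theorem \ref{thm:core}}\label{ap:core}

Put $m=k+1$. With $s_j$ as in Lemma \ref{lem:chain}, write $\alpha_j=s_j$ and $\beta_j=1/s_{j+1}$ for $0\le j\le m-1$. Since $F(\alpha_j,\beta_j)=1/\varrho_m>1$, we have $\alpha_j+\beta_j>0$.

\medskip\noindent\emph{Part i.} This follows from Proposition \ref{prop:upper}, with $\kappa=c\epsilon$, and the next lemma.

\begin{lemma}\label{lem:cert}
If $\varrho>\varrho_m$, there are a function $g$ and a constant $c\in(0,1]$, depending only on $\varrho$ and $m$, with the following property. For every model whose core pairs have correlation at least $\varrho$, the function $g$ is a certificate of order $m$ with margins $\kappa_e=c\cov(e)$.
\end{lemma}

\begin{proof}
Put $\gamma_j=\big[\binom{m-1}js_1\cdots s_j\big]^{-1}$. For $|w|=j$ define
\[
g_0(a,b;w)=\gamma_j\big(\alpha_j\mathbf 1_{\{a=b=0\}}+\beta_j\mathbf 1_{\{a=b=1\}}-\mathbf 1_{\{a\ne b\}}\big).
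\]
To check \eqref{eq:c1}, let $b\in\{0,1\}^m$ have $i$ ones. If $0<i<m$, the sum equals $(m-i)\gamma_is_i-i\gamma_{i-1}$ for $a=0$, and $i\gamma_{i-1}/s_i-(m-i)\gamma_i$ for $a=1$. Both vanish by the choice of $\gamma_j$. If $i\in\{0,m\}$, no term is positive, because $\alpha_0=\beta_{m-1}=0$.

For \eqref{eq:c2}, use $1/\varrho<1/\varrho_m$ to choose $\eta\in(0,1)$ with $F((1-\eta)\alpha_j,(1-\eta)\beta_j)\ge1/\varrho$ for all $j$. For the law of a core pair $e$, Lemma \ref{lem:bern} gives $x\le(1-\eta)(\alpha_jy+\beta_jz)$. So, for fixed $w$ with $|w|=j$,
\[
\e g_0\ge\eta\gamma_j(\alpha_jy+\beta_jz),\qquad \e|g_0|\le2\gamma_j(\alpha_jy+\beta_jz).
\]
Let $g$ be a positive multiple of $g_0$ with $\|g\|_\infty\le\eta/4$. Then $\e g^2\le(\eta/4)\e|g|\le\frac12\e g$, and hence
\[
\e\exp(-g)\le1-\e g+\e g^2\le\exp\big(-\tfrac12\e g\big).
\]
Finally $\alpha_jy+\beta_jz\ge(\alpha_j+\beta_j)yz\ge(\alpha_j+\beta_j)\cov(e)$. Taking the minimum over $j$ gives the constant $c$.
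\end{proof}

\noindent\emph{Part ii.} Now $1/\varrho>1/\varrho_m$. By \eqref{eq:F} there are $\omega_0,\dots,\omega_{m-1}>0$ with
\begin{equation}\label{eq:omega}
(1+\alpha_j+\beta_j\omega_j)(1+\beta_j+\alpha_j/\omega_j)<\varrho^{-2}.
\end{equation}
Set $f_0(0)=1$ and $f_1(0)=0$, and for $0\le j\le m-1$ define
\[
f_1(j+1)=\omega_jf_0(j),\qquad f_0(j+1)=\beta_jf_1(j+1).
\]
Then $f_1(j)=\alpha_jf_0(j)$ for $j\le m-1$. Let $(a,b)\in\{0,1\}\times\{0,1\}^m$ have probability proportional to $f_a(|b|)$. This law is invariant under permutations of the $b_i$.

Given $b_{-1}$ with $j$ ones, the law of $(a,b_1)$ has, up to normalization,
\[
y=f_0(j),\qquad z=f_1(j+1)=\omega_jy,\qquad x=f_1(j)+f_0(j+1)=\alpha_jy+\beta_jz .
\]
All three are positive, and $\Phi$ equals the left side of \eqref{eq:omega}. By Lemma \ref{lem:bern}b, each of these $m$ conditional laws is a mixture of at most four laws with correlation $\varrho$. The finite set $\cK$ of all these components is therefore $m$-ambiguous. If $\epsilon_0>0$ is their smallest covariance, then $\cG_n(\cK)\subset\cG_n(\varrho,\epsilon)$ for $\epsilon\le\epsilon_0$. Apply Proposition \ref{prop:lower} with $N=\lfloor(n-n_0)/m\rfloor$ and $n_0=0$ or $\lfloor n/2\rfloor$. \qed

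\subsection{Proof of Theorem \ref{thm:partial}}\label{ap:partial}

\emph{Part i.} The bounds involving $\ell(\varrho)$ are \eqref{eq:lower}. For the others, put $m=L(\varrho)+1$, so that $\varrho>\varrho_m$. Take $g$ and $c$ from Lemma \ref{lem:cert}, and set
\[
h=\Big\lceil\frac{8m^2n\log n}{cd}\Big\rceil=o(n).
\]
Call a permutation $\tau_1$ plausible if $Z(\tau_1;\tau_{-1})>0$ for all permutations $\tau_2,\dots,\tau_m$ that together with $\tau_1$ split at least $h$ vertices. By (F1), any $m$ plausible permutations split fewer than $h$ vertices.

In each test, (F3) and the degree condition give, for large $n$,
\[
\sum_{e\in E(\tau)}\cov(e)\ge\frac h2\Big(d-\frac14\binom m2\Big)\ge\frac{hd}4 .
\]
By (F2), $\phi$ fails a given test with probability at most $\exp(-chd/(8m))\le n^{-mn}$. There are at most $n^{(m-1)n}$ tests, so $\phi$ is plausible with probability at least $1-n^{-n}$.

Apply Lemma \ref{lem:cover} to the plausible permutations, with an arbitrary output if there are none. Part a gives $\Miss_{m-1}(\cF)\le(h/n)^{1/m}+n^{-n}\to0$. Part b gives $\Acc(\cF)\ge1/(m-1)-o(1)$.

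\medskip\noindent\emph{Part ii.} The class contains the models of Example \ref{ex:third}. Under their mixture, a uniformly random $\phi$ is independent of $(A,B')$. So no procedure does better than a uniform guess, and a uniform guess attains the stated values. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{ap:general}

Put $m=k+1$. If $\cK$ is $m$-ambiguous, Proposition \ref{prop:lower} gives $\Miss_k(\cG_n(\cK))\ge m^{-2}-o(1)$.

Suppose that $\cK$ is not $m$-ambiguous, and consider two compact convex sets of laws on $\mathcal A\times\mathcal B^m$. The first is the convex hull of the laws $\mu\otimes\delta_w$, where $\mu\in\cK$ and $\delta_w$ is the point mass at $w\in\mathcal B^{m-1}$. The second consists of the laws invariant under permutations of the $b_i$. By assumption they are disjoint. Strict separation, followed by subtraction of a constant, gives a function $g_0$ whose mean is at least some $c_0>0$ on the first set and at most $0$ on the second.

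Both sets are invariant under permutations of $b_2,\dots,b_m$, so we may average and take $g_0$ symmetric in these arguments. Evaluating $g_0$ on the uniformly permuted version of a point $(a,b)$ gives \eqref{eq:c1}. For small $\lambda>0$, the function $g=\lambda g_0$ satisfies
\[
\e\exp(-g)\le1-\lambda c_0+\lambda^2\|g_0\|_\infty^2\le\exp(-\lambda c_0/2)
\]
under every $\mu\otimes\delta_w$. So $g$ is a certificate with a constant margin, and Proposition \ref{prop:upper} gives $\Miss_k(\cG_n(\cK))\to0$.

If $\conv\cK$ contains a product law $\nu_1\otimes\nu_2$, then $\nu_1\otimes\nu_2^{\otimes m}$ witnesses $m$-ambiguity for every $m$. Otherwise, compactness shows that the mutual information is at least some $\iota>0$ on $\conv\cK$. Let $(a,b)$ witness $m$-ambiguity. By symmetry and convexity, the law of $(a,b_j)$ given $b_1,\dots,b_{j-1}$ lies in $\conv\cK$. The chain rule then gives
\[
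\log|\mathcal A|\ge I(a;b_1,\dots,b_m)=\sum_{j=1}^mI(a;b_j\mid b_1,\dots,b_{j-1})\ge m\iota .
\]
Hence $\cK$ is not $m$-ambiguous for large $m$. \qed

\end{document}
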